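# Clustering Determines How Much Data Nonconvex Training Needs: Near-Optimal Data Selection on Every Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every dataset and up to logarithmic factors, how many examples must be selected in order to train a smooth nonconvex model with arbitrarily many parameters to an approximate stationary point of the full loss. We assume that gradients are Hölder continuous with respect to a known embedding of the data. If the average loss is $\beta$-smooth with initial gap $\Delta$, the best gradient norm achievable from $s$ examples is
$$\min\big\{\varphi_s,\ (\beta\Delta\varphi_s^2/s)^{1/4},\ \sqrt{\beta\Delta}\big\},$$
up to logarithmic factors and a constant factor in $s$, where $\varphi_s$ is the average $s$-median cost. Clustering-based sensitivity sampling attains this bound without querying the model. The lower bound holds even for a selector that knows every loss function and sends the trainer a message of any prescribed length.

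We also solve the problem for mean-squared smooth losses. There the leading term is governed by $(k,z)$-clustering with $z=2/3$, which can be polynomially smaller than the $k$-median and $k$-means costs.

## 1 Introduction

Data selection aims to replace a large training set by a small subset on which training works about as well. A common approach is to embed the data with a cheap model and choose examples that cover the embeddings. Sener and Savarese [SS18] did this with $k$-center. Axiotis et al. [ACH+24] combined $(k,z)$-clustering with sensitivity sampling. For a loss that is Hölder in the embedding, they showed that $k$ inferences and $O(1/\varepsilon^2)$ samples estimate the total loss within $\varepsilon$ times the sum of that loss and the clustering cost. Cohen-Addad et al. [CKM+26] developed a low-rank counterpart. This line of work leaves three questions.

(1) The guarantee of [ACH+24] concerns one fixed model. That the subset is also good for *training* is stated there as a working hypothesis and tested experimentally. We ask: how large must the subset be to train a nonconvex model?

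(2) Much effort goes into scoring examples with the model, and cheap selection rules are viewed as a compromise. We ask: how much smaller could the subset be if inferences were free?

(3) The exponent $z$ of the clustering objective is left to the user. We ask: which objective measures the difficulty of a dataset?

### 1.1 Our Approach and Contribution

Let $\mathcal D$ be a dataset of $n\ge2$ examples with a pseudometric $d$. Example $e$ has a differentiable loss $\ell_e:\mathbb R^P\to\mathbb R$, and $F=\frac1n\sum_e\ell_e$. Training means finding $\theta$ with $\|\nabla F(\theta)\|\le\varepsilon$.

**Assumption 1.** We have $F(0)-\inf F\le\Delta$, and $\|\nabla\ell_e(\theta)-\nabla\ell_{e'}(\theta)\|\le d(e,e')$ for all $e,e',\theta$.

We combine this with one of the two usual smoothness conditions, required for all $\theta,\theta'$:
$$\|\nabla F(\theta)-\nabla F(\theta')\|\le\beta\|\theta-\theta'\|,\tag{S}$$
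$$\tfrac1n\textstyle\sum_e\|\nabla\ell_e(\theta)-\nabla\ell_e(\theta')\|^2\le\beta^2\|\theta-\theta'\|^2.\tag{MS}$$
The normalized $(k,z)$-clustering cost is
$$\varphi_{k,z}=\min_{\mathcal C\subseteq\mathcal D,\ 1\le|\mathcal C|\le k}\Big(\frac1n\sum_e d(e,\mathcal C)^z\Big)^{1/z}.$$

We compare against a very strong class of methods (Definition 4). The selector sees all the losses, and the trainer receives the complete loss functions of the selected examples and has unlimited computing time.

**Theorem 2.** Let $\varepsilon^*(s)$ be the optimal error with $s$ examples under Assumption 1 and (S), and let
$$\mathcal E(s)=\min\Big\{\varphi_{s,1},\ \big(\beta\Delta\,\varphi_{s,1}^2/s\big)^{1/4},\ \sqrt{\beta\Delta}\Big\}.$$
There is an absolute integer constant $C$ such that, for every dataset, all $\beta,\Delta>0$ and all $s\ge1$,
$$\varepsilon^*(2s)\le C\,\mathcal E(s)\qquad\text{and}\qquad\varepsilon^*(s)\ge\frac{\mathcal E(Cs)}{C\log^2n}.$$

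**Theorem 3.** Let $s^*(\varepsilon)$ be the optimal number of examples for error $\varepsilon$ under Assumption 1 and (MS). Suppose $T:=\beta\Delta/\varepsilon^2\ge8$, and let
$$\mathcal N=T+\min_{k\ge1}\Big\{k+\frac{\varphi_{k,1}^2}{\varepsilon^2}+\frac{\beta\Delta\,\varphi_{k,2/3}}{\varepsilon^3}\Big\}.$$
For an absolute constant $C$ and every dataset,
$$\frac{\mathcal N}{C\log^7n}\le T+s^*(\varepsilon)\le C\mathcal N\log^3n.$$

Both upper bounds use polynomial-time selectors that look only at $d$.

These theorems answer question (1). Suppose for instance that $\beta,\Delta$ are constants and $\varphi_{k,z}\asymp k^{-1/q}$ in the relevant range of $k$, as for a fine grid of dimension $q\ge3$. Then training needs $\tilde\Theta(\varepsilon^{-4q/(q+2)})$ examples under (S) and $\tilde\Theta(\varepsilon^{-3q/(q+1)})$ under (MS).

They also answer question (2). Up to the slack in the statements, there is no dataset on which free inferences improve the worst-case guarantee.

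For question (3), the objective is $k$-median under (S), but a different exponent appears under (MS). Take a large dataset in which an $\alpha$ fraction of the points are at distance $1/\alpha$ from all others and the rest coincide. For $k\le\alpha n/2$ we have $\varphi_{k,1}\asymp1$ regardless of $\alpha$, while $\varphi_{k,2/3}\asymp\sqrt\alpha$. Training needs $\tilde\Omega(\varepsilon^{-3})$ examples when $\alpha=1$ and only $\tilde O(\varepsilon^{-2})$ when $\alpha=\varepsilon^2$, although the second dataset has the larger $k$-means cost.

Like the guarantee of [ACH+24], our bounds are independent of the number of parameters. The hard instances use exponentially many parameters, so they do not exclude better bounds for small models. They also do not cover the smaller class in which every individual loss is $\beta$-smooth. Appendix A discusses further related work.

## 2 Problem Formulation

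### 2.1 Our Model

**Definition 4 (Data selection for training).** A *scheme of size $s$* consists of a selector and a trainer. They know $\mathcal D,d,\beta,\Delta,P$ and share a random seed.

- **Selection.** Given all the functions $\ell_e$, the selector outputs $S\subseteq\mathcal D$ with $|S|\le s$, and a message of $M$ bits. The number $M$ may depend on $\mathcal D,d,\beta,\Delta,s$, but not on $P$ or the losses.
- **Training.** Given $S$, the message and the functions $(\ell_e)_{e\in S}$, the trainer outputs $\theta\in\mathbb R^P$.

The scheme has *error $\varepsilon$* if $\Pr[\|\nabla F(\theta)\|\le\varepsilon]\ge2/3$ for every $P$ and every admissible family of losses. We let $\varepsilon^*(s)$ be the infimum of the errors of schemes of size $s$, and $s^*(\varepsilon)$ the least size of a scheme with error $\varepsilon$.

The message can hold weights to any fixed precision, an ordering of the examples, or hyperparameters. The definition also covers adaptive methods that inspect $s$ examples over any number of rounds: the selector simulates the method, and the trainer replays it.

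### 2.2 Assumptions on $\ell$

The hypothesis of [ACH+24] constrains the loss values of the current model. Training visits other models, and Assumption 1 is the corresponding condition on their gradients.

If gradients are $(z,\lambda)$-Hölder in an embedding $E$ with $z\le1$, take $d(e,e')=\lambda\|E(e)-E(e')\|^z$. Then $n\varphi_{k,1}$ is $\lambda$ times the $(k,z)$-clustering cost of the embeddings, with centers in the dataset. For $z>1$, take the shortest-path metric generated by these bounds. By the triangle inequality, it defines the same class of losses.

### 2.3 Clustering Preliminaries

For $z\le1$, the function $d^z$ is a pseudometric. Local search for metric $k$-median [AGK+04] therefore finds, in polynomial time, $k$ centers of normalized cost $O(\varphi_{k,z})$. Given centers, we write $c(e)$ for a center closest to $e$, and $r_e=d(e,c(e))$.

Throughout, $J=1+\lfloor\log_2n\rfloor$. The symbols $c,C,\lesssim$ refer to absolute constants.

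## 3 Algorithmic Results

Both algorithms use sensitivity sampling to correct the gradient of the centers. For $X\subseteq\mathcal D$, put
$$F_X=\frac1n\sum_{e\in X}\ell_e,\qquad\hat F_X=\frac1n\sum_{e\in X}\ell_{c(e)},\qquad\upsilon_X=\frac1n\sum_{e\in X}r_e.$$
Assumption 1 gives $\|\nabla F_X-\nabla\hat F_X\|\le\upsilon_X$. If $\upsilon_X>0$, draw $e\in X$ with probability proportional to $r_e$ and set
$$\hat g_X(\theta;e)=\nabla\hat F_X(\theta)+\frac{\upsilon_X}{r_e}\big(\nabla\ell_e(\theta)-\nabla\ell_{c(e)}(\theta)\big).\tag{1}$$
This estimator has mean $\nabla F_X(\theta)$ and variance at most $\upsilon_X^2$.

All draws below are independent of the losses. The selector makes them in advance and outputs the drawn examples together with the centers.

### 3.1 Smooth Average Loss

**Algorithm 1.** Train$(\mathcal D,s)$

1. Compute an $O(1)$-approximate $s$-median solution, and let $\upsilon=\upsilon_{\mathcal D}$. If $\beta\Delta\le\upsilon^2/s$, output $0$. Otherwise start at $\theta=0$.
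2. If $\upsilon^2\le\beta\Delta/s$, repeat $\theta\leftarrow\theta-\nabla\hat F_{\mathcal D}(\theta)/\beta$ sufficiently many times.
3. Otherwise, perform $s$ steps $\theta\leftarrow\theta-\eta\,\hat g_{\mathcal D}(\theta;e)$, each with a fresh draw $e$, where $\eta=\sqrt{\Delta/(\beta\upsilon^2s)}$.
4. Output a uniformly random iterate.

### 3.2 Mean-Squared Smooth Losses

Under (MS), the part of the loss coming from an $\alpha$ fraction of the data is $\sqrt\alpha\,\beta$-smooth. The gradient of a small group of distant points therefore changes slowly and rarely needs a fresh estimate. We exploit this by running the recursive estimator of [NLST17, FLLZ18] at a different speed on each group.

**Algorithm 2.** Train-By-Rings$(\mathcal D,k,\varepsilon)$

1. Take as centers the union of $O(1)$-approximate $(k,1)$- and $(k,2/3)$-clustering solutions.
2. Rank the examples by decreasing $r_e$. For $0\le j<J$, let the ring $X_j$ contain the ranks in $[2^j,2^{j+1})$. Put $\alpha_j=|X_j|/n$ and $\upsilon_j=\upsilon_{X_j}$.
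3. Start at $\theta_0=0$. For $0\le t<\lceil T\rceil$, compute vectors $v_{t,j}$ as follows.
   - If $\upsilon_j\le\varepsilon/J$, let $v_{t,j}=\nabla\hat F_{X_j}(\theta_t)$.
   - Otherwise let $q_j=\lceil\upsilon_j/(\varepsilon\sqrt{\alpha_j})\rceil$. If $q_j$ divides $t$, let $v_{t,j}$ be the average of $\lceil J^2\upsilon_j^2/\varepsilon^2\rceil$ independent copies of $\hat g_{X_j}(\theta_t;e)$.
   - If $q_j$ does not divide $t$, draw a Poisson number of uniform examples from $X_j$, with mean $\lambda_j=J^2\alpha_j(q_j-1)$. Summing over these draws, set
   $$v_{t,j}=v_{t-1,j}+\frac{\alpha_j}{\lambda_j}\sum_e\big(\nabla\ell_e(\theta_t)-\nabla\ell_e(\theta_{t-1})\big).$$

   Then put $v_t=\sum_jv_{t,j}$ and $\theta_{t+1}=\theta_t-\frac\varepsilon\beta\,v_t/\|v_t\|$, with $0/0=0$.
4. Output a uniformly random iterate.

Ring $j$ uses about $\sqrt{\alpha_j}\,\upsilon_j/\varepsilon$ examples per step. If its points are at distance $r$ from the centers, this is $\alpha_j^{3/2}r/\varepsilon$, which explains the exponent $2/3$. Appendix B.1 analyzes both algorithms.

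## 4 Lower Bounds

We first build a training problem shared among $m$ parties, such that no small fraction of the parties knows enough to solve it. We then place the parties in an arbitrary dataset.

### 4.1 A Hard Family of Losses

We write $\mathbb E_a$ for the average over $a\in[m]$.

**Proposition 5.** There are absolute constants $c_0\le1/2$ and $C_0\ge1$ with the following property. Let $R\ge4$, $m\ge C_0R$ and $N\ge1$ be integers, and put $\sigma=\sqrt{m/R}$ and $L=\ln R$. In dimension $(Nm^R)^{O(1)}$ there are a fixed $C_0$-smooth function $f_0$ and functions $f_1,\dots,f_m$, depending on a uniformly random sign vector $b$, such that $G=f_0+\mathbb E_af_a$ satisfies:

(a) $G$ is $C_0$-smooth and $G(0)-\inf G\le C_0R$.

(b) $\|\nabla f_a\|\le C_0\sigma\sqrt L$ for $a\in[m]$, and $\mathbb E_a\|\nabla f_a(\theta)-\nabla f_a(\theta')\|^2\le C_0^2\sigma^2\|\theta-\theta'\|^2$.

(c) If $A\subseteq[m]$ has size at most $c_0m$ and $\hat\theta$ is any function of $(f_a)_{a\in A}$, then
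$$\Pr_b\big[\|\nabla G(\hat\theta)\|\le c_0/\sqrt L\big]\le e^{-N}.$$

The proof is in Appendix B.3, and the idea is as follows. Each bit of $b$ is known to $\Theta(R)$ parties, so a small coalition misses at least an $e^{-R/2}$ fraction of the bits. The parameters hold $R$ guesses of $b$, each magnified twice as much as the previous one. The parties vote on each guess using the bits they know, and an accepted guess pulls its neighbors towards the truth. A clock variable advances past accepted guesses and retreats past rejected ones. We show that the clock can stop only at the last guess, and only if that guess is wrong on at most a $4^{1-R}$ fraction of the bits.

### 4.2 From Clustering Costs to Hard Instances

**Definition 6.** For $\upsilon>0$ and $\alpha\in(0,1]$, an *$(m,\upsilon,\alpha)$-system* is a family $\omega_1,\dots,\omega_m:\mathcal D\to[0,1/\alpha]$ with disjoint supports such that
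$$\frac1n\sum_e\omega_a(e)=\frac1m\quad\text{for all }a,\qquad\sum_a|\omega_a(e)-\omega_a(e')|\le\frac{d(e,e')}\upsilon\quad\text{for all }e,e'.$$

**Lemma 7.** Let $m\ge2$.

(i) If $\varphi_{m,1}>0$, there is a system with $\upsilon=\varphi_{m,1}/(8J)$.

(ii) If $\varphi_{mJ,2/3}>0$, there is a system with $\sqrt\alpha\,\upsilon=\varphi_{mJ,2/3}/(16J^{9/2})$.

We prove this lemma in Appendix B.2.

**Lemma 8.** Suppose that an $(m,\upsilon,\alpha)$-system exists, and let $T=\beta\Delta/\varepsilon^2$. For a small absolute constant $c_1\le1$, no scheme of size at most $c_0m$ has error $\varepsilon$ in any of the following cases.

(i) Under (S), if some integer $R\in[4,m/C_0]$ satisfies $\sqrt{m/R}\le c_1\upsilon/(\varepsilon J)$ and $R\le c_1T/J$.

(ii) Under (MS), if some integer $R\in[4,m/C_0]$ satisfies $\sqrt{m/R}\le c_1\upsilon/(\varepsilon J)$ and $\sqrt{mR}\le c_1T\sqrt\alpha/J$.

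(iii) Under (MS), if $\upsilon\ge4\varepsilon\sqrt m$ and $T\ge8$.

*Proof.* For (i) and (ii) we use Proposition 5. Since $R\le m\le n$, we have $L\le J$. Put $\mu=\varepsilon\sqrt L/c_0$ and $\lambda=\Delta/(C_0\mu R)$, and define
$$\ell_e(\theta)=\mu\lambda\Big(f_0+\sum_a\omega_a(e)f_a\Big)(\theta/\lambda).$$
Then $F(\theta)=\mu\lambda G(\theta/\lambda)$ has gap at most $\Delta$. The gradients of $\ell_e$ and $\ell_{e'}$ differ by at most $\mu C_0\sigma\sqrt L\,d(e,e')/\upsilon\le d(e,e')$.

The smoothness of $F$ is at most $C_0\mu/\lambda=C_0^2\mu^2R/\Delta$, which is at most $\beta$ in case (i). Since the supports are disjoint and $\frac1n\sum_e\omega_a(e)^2\le1/(\alpha m)$, condition (MS) holds with constant $(C_0\mu/\lambda)(1+\sigma/\sqrt\alpha)$. This is at most $\beta$ in case (ii), because $\sigma R=\sqrt{mR}$.

Fix the seed, a set $S$ and a message. The losses in $S$ involve at most $|S|\le c_0m$ of the functions $f_a$. By Proposition 5(c), the trainer succeeds with this set and message for at most an $e^{-N}$ fraction of the vectors $b$. There are at most $2^{n+M}$ choices of set and message. For $N=n+M+1$, fewer than half of the vectors $b$ therefore admit *any* successful choice. Averaging over the seed gives a vector $b$ on which the scheme succeeds with probability less than $1/2$.

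For (iii), let $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_a\in\mathbb R^N$, let $b_a\in\{\pm1\}^N$ be independent and uniform, and set
$$\ell_e(\theta)=\frac\beta2\|\theta\|^2-4\varepsilon\sqrt{m/N}\sum_a\omega_a(e)\langle b_a,\theta_a\rangle.$$
These losses are admissible, with gap $8\varepsilon^2/\beta$, and $\nabla F(\theta)=\beta\theta-4\varepsilon b/\sqrt{mN}$. Success forces the signs of $\theta$ to agree with $b$ in all but $mN/16$ positions. For a fixed set and message, at least $mN/2$ bits are unseen, so Hoeffding's inequality bounds the success probability by $e^{-mN/16}$. The same union bound applies for large $N$. ∎

*Proof of the lower bound in Theorem 2.* Take $m=Cs$ with $C$ large enough that $s\le c_0m$ and $m\ge4C_0$. We may assume $\varphi:=\varphi_{m,1}>0$. Lemmas 7(i) and 8(i) give
$$\varepsilon^*(s)\gtrsim J^{-2}\min\big\{\varphi\sqrt{R/m},\ \sqrt{\beta\Delta/R}\big\}$$
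for every integer $R\in[4,m/C_0]$. The two terms are equal at $R^*=\sqrt{\beta\Delta m}/\varphi$. Choose the allowed integer closest to $R^*$. The minimum is then of order $\sqrt{\beta\Delta}$ if $R^*<4$, of order $\varphi$ if $R^*>m/C_0$, and of order $(\beta\Delta\varphi^2/m)^{1/4}$ otherwise. In each case it is $\gtrsim\mathcal E(m)$. ∎

*Proof of the lower bound in Theorem 3.* Let $m=\lfloor c\mathcal N/J^7\rfloor$ for a small constant $c$, and let $k=mJ$. If $m\le C_0T$, the bound is immediate. Otherwise $T,k\le\mathcal N/4$, so one of $\varphi_{k,1}^2/\varepsilon^2$ and $T\varphi_{k,2/3}/\varepsilon$ is at least $\mathcal N/4$.

In the first case, $\varphi_{m,1}\ge\varphi_{k,1}$ and Lemma 7(i) give a system with $\upsilon\ge4\varepsilon\sqrt m$. Lemma 8(iii) applies.

In the second case, take the system of Lemma 7(ii), and put $X=c_1T\sqrt\alpha/J$ and $Y=c_1\upsilon/(\varepsilon J)$. Then
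$$XY\ge\frac{c_1^2\,\mathcal N}{64J^{13/2}}\ge8m.$$
If $X<2\sqrt m$, then $Y\ge4\sqrt m$ and Lemma 8(iii) applies. Otherwise take $R=\lfloor X^2/m\rfloor\ge4$. Since $X\le T<m/C_0$, we have $R\le m/C_0$. Moreover $\sqrt{mR}\le X$ and $\sqrt{m/R}\le2m/X\le Y$, so Lemma 8(ii) applies.

In all cases $s^*(\varepsilon)>c_0m$. ∎

## A Further Related Work

**Algorithms.** Bounding the gradient error of weighted centers by a $k$-median cost is the idea behind [MBL20], and it gives the first term in Theorem 2. Neighbors and clusters were used for variance reduction in [HLLM15, AYS16]. Algorithm 1 combines these ideas with the analysis of SGD in [GL13]. The new part of Theorem 2 is its lower bound.

**Lower bounds.** The bounds of [CDHS20, ACD+23, PTJ26, CWZ+26] count local evaluations, which are free in our model once an example is selected. For instance, the statistical-learning instance of [ACD+23] has two distinct loss functions, so two selected examples determine its objective. Access to complete loss functions was studied in [FSS+19] for independent samples and convex objectives. Selection with side information follows sample compression [LW86].

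**Tools.** Our construction uses a gated chain in the spirit of [CDHS20], random Fourier features [RR07], and square-root weights like those in Bourgain's embedding of trees [Bou86]. Lemma 7 starts from the proof of Theorem 3 in [DMR06], which obtains disjoint bumps from differences of consecutive quantization errors.

## B Deferred Proofs

### B.1 Proofs of the Upper Bounds

**Theorem 2.** Algorithm 1 uses at most $2s$ examples, and $\upsilon\lesssim\varphi_{s,1}$. For line 1, smoothness gives $\|\nabla F(0)\|^2\le2\beta\Delta$.

A step in line 2 decreases $F$ by at least $(\|\nabla F(\theta)\|^2-\upsilon^2)/(2\beta)$. A random iterate among the first $N$ therefore has $\mathbb E\|\nabla F\|^2\le\upsilon^2+2\beta\Delta/N$, and $N$ is unrestricted.

In line 3 we have $\eta\le1/\beta$, and a step decreases $F$ in expectation by at least $\frac\eta2\|\nabla F(\theta)\|^2-\frac12\beta\eta^2\upsilon^2$. Summing over the steps gives
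$$\mathbb E\|\nabla F\|^2\le\frac{2\Delta}{\eta s}+\beta\eta\upsilon^2=3\sqrt{\beta\Delta\upsilon^2/s}.$$
The algorithm chooses the case corresponding to the smallest of $\beta\Delta$, $\upsilon^2$ and $\sqrt{\beta\Delta\upsilon^2/s}$. Markov's inequality concludes. ∎

**Theorem 3.** We claim that $\mathbb E\|v_{t,j}-\nabla F_{X_j}(\theta_t)\|^2\le2\varepsilon^2/J^2$. This is clear if $\upsilon_j\le\varepsilon/J$. Otherwise, a fresh estimate is unbiased with variance at most $\varepsilon^2/J^2$, by (1). Given the past, each subsequent increment has mean $\nabla F_{X_j}(\theta_t)-\nabla F_{X_j}(\theta_{t-1})$ and variance
$$\frac{\alpha_j}{\lambda_j}\cdot\frac1n\sum_{e\in X_j}\|\nabla\ell_e(\theta_t)-\nabla\ell_e(\theta_{t-1})\|^2\le\frac{\alpha_j\varepsilon^2}{\lambda_j}=\frac{\varepsilon^2}{J^2(q_j-1)}.$$
At most $q_j-1$ increments follow each fresh estimate, which proves the claim. Hence $\mathbb E\|v_t-\nabla F(\theta_t)\|\le\sqrt2\,\varepsilon$.

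Since (MS) implies (S),
$$F(\theta_{t+1})\le F(\theta_t)-\frac\varepsilon\beta\Big(\|\nabla F(\theta_t)\|-2\|v_t-\nabla F(\theta_t)\|-\frac\varepsilon2\Big).$$
Summing over $t$, the output satisfies $\mathbb E\|\nabla F\|\le5\varepsilon$.

Ring $j$ is estimated afresh at most $1+\lceil T\rceil/q_j$ times. Including the Poisson draws, its expected number of samples is
$$O\big(J^2\upsilon_j^2/\varepsilon^2+J^2T\sqrt{\alpha_j}\,\upsilon_j/\varepsilon\big).$$
We have $\sum_j\upsilon_j\lesssim\varphi_{k,1}$. If $r$ is the distance of rank $2^j$, then
$$\sqrt{\alpha_j}\,\upsilon_j\le(2^j/n)^{3/2}r\le\Big(\frac1n\sum_er_e^{2/3}\Big)^{3/2}\lesssim\varphi_{k,2/3}.$$
For the best $k$, the expected size is therefore $O(J^3\mathcal N)$. Such a $k$ can be found, up to constants, by comparing the approximate costs for all $k$. Run the algorithm with $\varepsilon/30$, and abort if its size exceeds six times the expectation. Each of the two failure events has probability at most $1/6$. ∎

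### B.2 Proof of Lemma 7

Let $z\le1$ and $k\ge2$ with $\varphi_{k,z}>0$. We first find disjoint nonempty sets $V_1,\dots,V_k$ such that the 1-Lipschitz functions $g_a(e)=d(e,\mathcal D\setminus V_a)$ satisfy
$$\frac1n\sum_eg_a(e)^z\ge\frac{\varphi_{k,z}^z}{4kJ}.\tag{2}$$

Since $\varphi_{n,z}=0$ and $\sum_{k'=2}^n1/k'\le J$, some $k'>k$ satisfies $\varphi_{k'-1,z}^z-\varphi_{k',z}^z\ge\varphi_{k,z}^z/(k'J)$. Take optimal centers $c_1,\dots,c_{k'}$, and let
$$\gamma_i(e)=\Big(\min_{l\ne i}d(e,c_l)^z-d(e,c_i)^z\Big)_+.$$
These functions have disjoint supports. The average of $\gamma_i$ is the increase in average cost caused by deleting $c_i$, so it is at least $\varphi_{k,z}^z/(k'J)$. Also $\gamma_i$ is 2-Lipschitz for $d^z$, so $\gamma_i(e)\le2d(e,\mathcal D\setminus\operatorname{supp}\gamma_i)^z$. Let each $V_a$ be the union of $\lfloor k'/k\rfloor\ge k'/(2k)$ supports, using each support at most once. This gives (2).

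For (i), take $z=1$ and $k=m$, and rescale each $g_a$ to have average $1/m$. The scaling factors are at most $4J/\varphi_{m,1}$. At most two of the functions are nonzero on any pair $e,e'$, which gives the stated $\upsilon$. Any sufficiently small $\alpha$ will do.

For (ii), take $z=2/3$ and $k=mJ$. Split the sorted values of $g_a$ into dyadic ranges of ranks. By (2), there is a power of two $l\le n$ such that at least $l$ points have
$$g_a(e)^z\ge h^z,\qquad\text{where }h^z:=\frac{n\varphi_{k,z}^z}{4mJ^3l}.$$
There are $J$ possible values of $l$, so $m$ of the functions share one. Keep these functions, and set $\alpha=lm/n\le1$. Each $\min\{g_a,h\}$ has average at least $\alpha h/m$. Rescaling them to have average $1/m$ gives an $(m,\alpha h/2,\alpha)$-system. Finally, $\alpha^{3/2}h/2=\varphi_{k,z}/(16J^{9/2})$. ∎

### B.3 Proof of Proposition 5

We write $\partial$ for the derivative of a map. The construction uses absolute constants $\delta_3,\delta_2,\delta_1,\vartheta,K,\eta,\gamma$, chosen in this order. The constant $K$ is large and the others are small.

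#### The secret

Let $c_w=\lceil24/\eta\rceil$, $w=c_wR$ and $p=w/m$. Taking $C_0\ge2c_w$ ensures $p\le1/2$. Note that $p^{-1/2}\le\sigma$.

There are $D=8N\binom mw$ coordinates. Coordinate $i$ has an *owner set* $O_i\subseteq[m]$ of size $w$, and every such set occurs $8N$ times. The secret $b$ is uniform in $\{\pm1\}^D$. Its $j$-th magnification, for $j\in[R]$, is $\xi_jb$, where
$$\xi_j=2^{j-1}\delta_1/\sqrt D.$$

#### Encoding guesses on a sphere

The magnified secrets have exponentially large norms. We encode them as unit vectors, so that reaching the next one requires only a constant decrease of the loss. Let $\Lambda=2^{R+1}$.

**Lemma 9.** There is a smooth map $\Psi$ from $\mathbb R^D$ to the unit sphere of $\mathbb R^{D'}$, with $D'=O(D^6+DR)$, such that $\|\partial^k\Psi\|\le4$ for $k=1,2,3$, $\ \partial\Psi^\top\partial\Psi\succeq\frac34I$, and
$$\|\Psi(u)-\Psi(u')\|\ge\tfrac18\min\{1,\|u-u'\|\}\qquad\text{whenever }\|u\|,\|u'\|\le\Lambda+1.$$

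*Proof.* Take independent standard Gaussian vectors $g_1,\dots,g_{D'/2}$, and let
$$\Psi(u)=\sqrt{2/D'}\,\big(\cos\langle g_l,u\rangle,\ \sin\langle g_l,u\rangle\big)_l.$$
Then $\|\partial^k\Psi[h_1,\dots,h_k]\|^2$ is the average over $l$ of $\prod_i\langle g_l,h_i\rangle^2$. For unit vectors and $k\le3$ its expectation is at most 15, and for $k=1$ it equals 1. The empirical moment tensors of orders 2, 4 and 6 have expected squared Frobenius error $O(D^6/D')$. With probability at least $3/4$, all three errors are at most $1/4$, which gives the derivative bounds. Taylor's formula then gives the last inequality for $\|u-u'\|\le1/4$.

The inner product $\langle\Psi(u),\Psi(u')\rangle$ is a function of $u-u'$ with mean $e^{-\|u-u'\|^2/2}$, and it is 4-Lipschitz on the event above. Its mean is below $0.97$ when $\|u-u'\|\ge1/4$. Apply Hoeffding's inequality on a $10^{-3}$-net of $\{v:1/4\le\|v\|\le2\Lambda+2\}$, of size $e^{O(DR)}$. With probability at least $3/4$, the function is at most $0.98$ on the net. When both events hold, it is at most $0.99$ on the whole set, and so $\|\Psi(u)-\Psi(u')\|\ge1/8$ there. ∎

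Fix such a map, independently of $b$. Let $\delta=10^{-3}$, and let $\mathcal U$ be the open $\delta$-neighborhood of $\Psi(\{\|u\|<\Lambda\})$. For $x\in\mathcal U$, let $\pi(x)$ minimize $\frac12\|x-\Psi(u)\|^2$ over $\|u\|\le\Lambda+1$, and put $\nu(x)=x-\Psi(\pi(x))$.

This minimizer is unique. Indeed, if $\|x-\Psi(u_0)\|<\delta$ with $\|u_0\|<\Lambda$, then Lemma 9 places every minimizer within $16\delta$ of $u_0$. On that ball, the Hessian
$$H=\partial\Psi^\top\partial\Psi-\langle x-\Psi,\partial^2\Psi\rangle$$
is at least $(\frac34-260\delta)I\succeq\frac14I$. The minimizer satisfies $\partial\Psi^\top\nu=0$. By the implicit function theorem, $\pi$ is smooth and
$$\partial\pi=H^{-1}\partial\Psi^\top,\qquad\nabla\|\nu\|^2=2\nu.\tag{3}$$
Differentiating once more shows that the first two derivatives of $\pi$ and $\nu$ are bounded by absolute constants.

The target at level $j$ is $x_j^*=\Psi(\xi_jb)$. Define the error of a guess by
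$$r_j(x)^2=\|\pi(x)-\xi_jb\|^2+\|\nu(x)\|^2,$$
with $r_j=\infty$ outside $\mathcal U$. Lemma 9 gives
$$\min\{\delta,r_j(x)/17\}\le\|x-x_j^*\|\le5r_j(x).\tag{4}$$

#### Tests and votes

Let $\kappa(v)=(|v|-1)_+^3/|v|$, with $\kappa(0)=0$. This function is $C^2$ and satisfies $0\le\kappa''\le2$ and $\kappa(v)\le(|v|-1)_+^2$. For $|v|\ge2$ it satisfies $\kappa(v)\ge v^2/8\ge(|v|+1)^2/18$. For $x\in\mathcal U$ and $u=\pi(x)$, the test of party $a$ at level $j$ is
$$Q_{a,j}(x)=\|\nu(x)\|^2+\tilde Q_{a,j}(u),\qquad\tilde Q_{a,j}(u)=\sum_i\xi_j^2\kappa(u_i/\xi_j)+\frac1p\sum_{i:\,a\in O_i}(u_i-\xi_jb_i)^2.$$
It depends on $b$ only through the bits owned by $a$.

**Lemma 10.** Let $x\in\mathcal U$ and $r=r_j(x)$. For a small enough absolute constant $\delta_3\le\delta$, the following hold.

(i) $\mathbb E_aQ_{a,j}(x)\le2r^2$.

(ii) If $r\ge\delta_1$, fewer than $\eta m$ parties have $Q_{a,j}(x)<r^2/36$.

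(iii) If $r<\delta_3$, there is a vector $Z$ with $\|Z-(x-x_j^*)\|\le\frac12\|x-x_j^*\|$ such that $\partial Q_{a,j}(x)[Z]\ge Q_{a,j}(x)$ for every $a$.

*Proof.* Put $v=u-\xi_jb$. For (i), the sum involving $\kappa$ is at most $\|v\|^2$, and the last term of $\tilde Q_{a,j}$ averages to $\|v\|^2$.

For (ii), call $i$ *large* if $|u_i|>2\xi_j$, and *small* otherwise. Large coordinates have $\xi_j^2\kappa(u_i/\xi_j)\ge v_i^2/18$. So if $\|\nu\|^2+\sum_{\text{large}}v_i^2\ge r^2/2$, every party has $Q_{a,j}\ge r^2/36$.

Otherwise $\sum_{\text{small}}v_i^2\ge r^2/2$, and each small coordinate has $|v_i|\le3\xi_j$. Let $A$ be any set of at least $\eta m$ parties. The Chernoff bound, which holds for sampling without replacement [Hoe63], shows that $|O_i\cap A|<p|A|/2$ for at most an $e^{-\eta w/8}\le e^{-3R}$ fraction of the coordinates. The small coordinates among these contribute at most
$$9\xi_R^2De^{-3R}=9\cdot4^{R-1}e^{-3R}\delta_1^2\le r^2/4$$
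to $\|v\|^2$. Therefore
$$\frac1{|A|}\sum_{a\in A}Q_{a,j}\ge\sum_i\frac{|O_i\cap A|}{p|A|}\,v_i^2\ge\frac{r^2}8.$$
So $A$ cannot consist only of parties with $Q_{a,j}<r^2/36$.

For (iii), take $Z=\partial\Psi(\partial\Psi^\top\partial\Psi)^{-1}Hv+\nu$, with all terms evaluated at $u$. By (3), $\partial\pi[Z]=v$ and $\partial\|\nu\|^2[Z]=2\|\nu\|^2$. The function $\tilde Q_{a,j}$ is convex and vanishes at $\xi_jb$, so $\partial\tilde Q_{a,j}(u)[v]\ge\tilde Q_{a,j}(u)$. This proves the derivative inequality. Both $Z$ and $x-x_j^*$ equal $\partial\Psi\,v+\nu+O(r^2)$, and (4) gives the remaining claim. ∎

Set $\tau=\delta_3^2/36$, $\delta_2=\delta_3/30$ and $\psi(q)=(1-q/\tau)_+^3$. The *vote* of party $a$ is $B_{a,j}=\psi(Q_{a,j})$ on $\mathcal U$, and $0$ elsewhere.

If $Q_{a,j}\le\tau$, then $\|\nu\|\le\delta/6$ and $\|u\|^2\le4\xi_j^2D+8\tau\le4^R$. The vote is thus supported in a compact subset of $\mathcal U$, and it is $C^2$ everywhere.

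Let $A_j=\mathbb E_aB_{a,j}$. Since $\psi(q)\ge1-3q/\tau$, Lemma 10 gives
$$r_j\le\delta_2\ \Longrightarrow\ A_j\ge3/4,\tag{5}$$
$$r_j\ge\delta_3\ \Longrightarrow\ B_{a,j}=0\text{ and }\nabla B_{a,j}=0\text{ for all but at most }\eta m\text{ parties}.\tag{6}$$

#### The losses

We use four fixed functions.

- The scale $\rho(t)=(1+t^2)^{1/4}$.
- The step $\chi$, with $\chi(-1)=0$, $\chi'(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and $\chi'=0$ elsewhere. Thus $0\le\chi\le1$ and $\sum_{j\in\mathbb Z}\chi'(t-j)=1$.
- The pull $\Gamma(v)=(1-\|v\|^2/25)_+^3$.
- A convex $C^2$ function $\zeta$ with $\zeta=0$ on $[0,2]$ and $\zeta'=1$ on $[3,\infty)$.

The parameter is $\theta=(y_0,y_1,\dots,y_R)\in\mathbb R\times(\mathbb R^{D'})^R$, which has the dimension claimed. It determines a clock and $R$ guesses:
$$t=y_0/\sqrt L,\qquad x_j=y_j/\rho_j,\qquad\text{where }\rho_j=\rho(t-j).$$
The scales $\rho_j$ damp the gradients of guesses far from the clock. This is why (b) has a factor $\sqrt L$ instead of $\sqrt R$. For $x_j\in\mathcal U$, let
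$$\Gamma_j=\sum_{i\in\{j-1,j+1\}\cap[R]}\Gamma\big(x_i-\Psi(2^{i-j}\pi(x_j))\big),\qquad W_j=K+2\chi(t-j)+\Gamma_j.$$
Then $K\le W_j\le K+4$. Define
$$f_a=-\sum_{j=1}^RB_{a,j}(x_j)\,W_j,$$
$$f_0=-t+2\sum_{j=1}^\infty\chi(t-j)-\Gamma\big(x_1-\Psi(0)\big)+\sum_{j=1}^R\rho_j\,\zeta(\|x_j\|).$$
Terms with a zero vote are interpreted as zero. All these functions are $C^2$.

#### Proof of (a) and (b)

We have $G(0)\le0$. Since $-t+2\sum_{j\ge1}\chi(t-j)\ge-t+2(t-2)_+\ge-2$, we also have $\inf G\ge-3-(K+4)R$. This bounds the gap.

Call a family $(Y_a)_{a\in[m]}$ of $C^2$ functions *tame* if, at every point and for all unit vectors $h,h'$,
$$|Y_a|\lesssim1,\qquad\|\nabla Y_a\|\lesssim\sigma,\qquad\mathbb E_a(\partial Y_a[h])^2\lesssim1,$$
$$\mathbb E_a|\partial^2Y_a[h,h']|\lesssim1,\qquad\mathbb E_a\|\nabla^2Y_a\,h\|^2\lesssim\sigma^2.$$

*The votes are tame.* For $v\in\mathbb R^D$, put $|v|_a^2=\|v\|^2+p^{-1}\sum_{i:\,a\in O_i}v_i^2$. Then $\mathbb E_a|v|_a^2=2\|v\|^2$ and $|v|_a\le2\sigma\|v\|$. We have $|\partial^2\tilde Q_{a,j}[v,v']|\le2|v|_a|v'|_a$. Since $\tilde Q_{a,j}\ge0$, this also gives $|\partial\tilde Q_{a,j}[v]|\le2\tilde Q_{a,j}^{1/2}|v|_a$. On the support of the vote, $\tilde Q_{a,j}\le\tau$. The chain rule now yields
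$$|\partial B_{a,j}[h]|\lesssim1+|\partial\pi[h]|_a,$$
$$|\partial^2B_{a,j}[h,h']|\lesssim\big(1+|\partial\pi[h]|_a\big)\big(1+|\partial\pi[h']|_a\big)+|\partial^2\pi[h,h']|_a.$$
These imply tameness, with constants that depend only on $\delta_3$.

By the product rule, tameness is preserved under multiplication by a function that is independent of $a$ and has bounded values and first two derivatives. Hence $f_a$ is a sum of at most four terms per level $j$, each of the form $Y_a(X(\theta))$ with $(Y_a)$ tame. Here $X$ lists the variables used by the term, among $\chi(t-j)$, $x_j$ and one neighboring guess. The term vanishes unless the guesses it uses have norm at most 6.

*Summing over the levels.* For a direction $h=(h_0,\dots,h_R)$, put
$$\Omega_j(h)=\frac{|h_0|}{\sqrt L\,\rho_j^2}+\frac1{\rho_j}\sum_{i\in[R],\,|i-j|\le1}\|h_i\|.$$
We have $|(1/\rho)'|\lesssim\rho^{-3}$, $|(1/\rho)''|\lesssim\rho^{-5}$ and $\rho_{j\pm1}\asymp\rho_j$. Also, $\chi(t-j)$ varies only where $\rho_j\le2$. On the support of a level-$j$ term, it follows that
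$$\|\partial X[h]\|\lesssim\Omega_j(h),\qquad\|\partial^2X[h,h']\|\lesssim\Omega_j(h)\Omega_j(h').$$
Uniformly in $t$, we have $\sum_{j=1}^R\rho_j^{-2}\lesssim L$ and $\sum_{j=1}^R\rho_j^{-3}\lesssim1$. Therefore
$$\sum_j\Omega_j(h)\lesssim\sqrt L\,\|h\|,\qquad\sum_j\Omega_j(h)^2\lesssim\|h\|^2.\tag{7}$$

The first derivative of a level-$j$ term in direction $h$ is $O(\sigma\Omega_j(h))$. By (7), $\|\nabla f_a\|\lesssim\sigma\sqrt L$.

The second derivative of the term is
$$\partial^2Y_a\big[\partial X[h],\partial X[h']\big]+\partial Y_a\big[\partial^2X[h,h']\big].$$
Its absolute value averages to $O(\Omega_j(h)\Omega_j(h'))$ over $a$. By (7), $\mathbb E_af_a$ is $O(1)$-smooth.

The same second derivative is at most $C\Xi_a\Omega_j(h')$ in absolute value, where
$$\Xi_a=\|\nabla^2Y_a\,\partial X[h]\|+\sigma\Omega_j(h),\qquad\mathbb E_a\Xi_a^2\lesssim\sigma^2\Omega_j(h)^2.$$
Summing over the terms, Cauchy–Schwarz and (7) give $\mathbb E_a\|\nabla^2f_a\,h\|^2\lesssim\sigma^2\|h\|^2$. Integrating along a segment proves (b).

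*Smoothness of $f_0$.* Its clock terms have bounded second derivative, and its pull term is covered by the estimates above. For the last sum, the function $(y,\rho)\mapsto\rho\,\zeta(\|y\|/\rho)$ has Hessian of norm $O(1/\rho)$ and bounded partial derivative in $\rho$. Since $|\rho'|\lesssim\rho^{-1}$ and $|\rho''|\lesssim\rho^{-3}$, the $j$-th summand has second derivative $O(\|h_j\|^2+\rho_j^{-3}h_0^2)$ in direction $h$. These bounds sum to $O(\|h\|^2)$, which completes the proof of (a).

#### Stationary points reveal the secret

**Lemma 11.** If $\|\nabla G(\theta)\|\le\gamma/\sqrt L$, then $r_R(x_R)\le\delta_1$.

*Proof.* Let $G^\circ=G-\sum_j\rho_j\zeta(\|x_j\|)$, viewed as a function of $(t,x_1,\dots,x_R)$. Abbreviate $A_j=A_j(x_j)$ and $r_j=r_j(x_j)$. Set $A_j=1$ for $j\le0$ and $A_j=0$ for $j>R$.

*Step 1: the derivatives near the clock are small.* If $\|x_j\|>2$, all votes on $x_j$ vanish in a neighborhood. The pulls on $x_j$ point towards unit vectors, so their contribution to the outward radial derivative is nonnegative. Hence $\|\nabla_{y_j}G\|\ge\zeta'(\|x_j\|)$ for every $j$, and
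$$\sum_j\zeta'(\|x_j\|)^2\le\gamma^2/L.$$
In particular $\|x_j\|<3$, and $\zeta(\|x_j\|)\le\zeta'(\|x_j\|)$ by convexity.

Since $\sum_j\rho'(t-j)^2\lesssim L$, changing $t$ with all guesses fixed moves $\theta$ at speed $O(\sqrt L)$. Along this curve the derivative of $G$ is $O(\gamma)$. By Cauchy–Schwarz, so is the derivative of $\sum_j\rho_j\zeta(\|x_j\|)$. Therefore
$$|\partial_tG^\circ|=\Big|\sum_{j\in\mathbb Z}\chi'(t-j)(1-2A_j)\Big|\lesssim\gamma.\tag{8}$$
For $j\in[R]$ with $|j-t|\le2$ we have $\rho_j\le3/2$, and so
$$\|\nabla_{x_j}G^\circ\|\le\rho_j\big(\|\nabla_{y_j}G\|+\zeta'(\|x_j\|)\big)\le3\gamma.\tag{9}$$

For any direction $V$,
$$\partial_{x_j}G^\circ[V]=-W_j\,\partial A_j[V]-A_j\,\partial_{x_j}\Gamma_j[V]+\sum_{i=j\pm1}A_i\,\lambda_i\,\langle x_j-\hat x_i,V\rangle.\tag{10}$$
Here $\hat x_i=\Psi(2^{j-i}\pi(x_i))$ for $i\in[R]$, $\hat x_0=\Psi(0)$, and terms with a zero average vote are omitted. The coefficients $\lambda_i=\frac6{25}(1-\|x_j-\hat x_i\|^2/25)^2$ lie in $[1/50,1/4]$, because $\|x_j-\hat x_i\|<4$.

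We now fix $c_2=\frac12(\delta_2/17)^2$ and $\delta_1=c_2/100$, and we require $\vartheta\le1/4$ and $\eta\le\vartheta/2$. Call $j\in[R]$ *accepted* if $r_j\le\delta_1$, and *rejected* if $A_j\le\vartheta$. Indices $j\le0$ are accepted and indices $j>R$ are rejected. By (5), accepted indices have $A_j\ge3/4$, so no index is both. In the next two steps, the constants $C$ do not depend on $\vartheta,K,\eta,\gamma$.

*Step 2: every $j$ with $|j-t|\le2$ is accepted or rejected.* Let $j\in[R]$. If $r_j\ge\delta_3$, then $A_j\le\eta$ by (6). Suppose that $\delta_1<r_j<\delta_3$, and take $Z$ from Lemma 10(iii). By (4), $\|Z\|\le1$. Since $\psi'\le0$ and $-q\psi'(q)\ge(q/\tau)\psi(q)$, Lemma 10(ii) gives
$$-\partial A_j[Z]\ge\mathbb E_a\Big[\frac{Q_{a,j}}\tau B_{a,j}\Big]\ge\frac{\delta_1^2}{\delta_3^2}(A_j-\eta)_+.\tag{11}$$
The other terms of (10) are at most $C$ in absolute value. By (9), we get $K(\delta_1/\delta_3)^2(A_j-\eta)_+\le C$. For $K$ large in terms of $\vartheta$, this gives $A_j\le\eta+\vartheta/2\le\vartheta$.

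*Step 3: the clock can stop only at the last level.* The sum in (8) is a convex combination over $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$. The value $1-2A_j$ is at most $-1/2$ at an accepted index and at least $1/2$ at a rejected one. For small $\gamma$, one of these two indices is therefore accepted and the other is rejected. Let $j$ be the rejected one. If $j>R$, the accepted one is $R$, and we are done.

Suppose instead that $j\in[R]$. Then $r_j>\delta_2$ by (5). Take $V=Z$ if $r_j<\delta_3$, and $V=x_j-x_j^*$ otherwise. In both cases, (4) and Lemma 10(iii) give
$$\|V\|\le4,\qquad\langle x_j-x_j^*,V\rangle\ge c_2.$$
By Step 2, each neighbor of $j$ is accepted or rejected, and at least one is accepted. We bound the terms of (10).

- An accepted neighbor $i$ has $\|\hat x_i-x_j^*\|\le8\delta_1$. For $i=0$ this follows from $\|\xi_1b\|=\delta_1$. Its contribution is at least $\frac34\cdot\frac1{50}(c_2-32\delta_1)\ge c_2/100$.
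- A rejected neighbor contributes at least $-C\vartheta$, and so does the term $-A_j\,\partial_{x_j}\Gamma_j[V]$.
- If $r_j<\delta_3$, the first term is nonnegative by (11). Otherwise, (6), Cauchy–Schwarz and tameness of the votes bound its absolute value by $C(K+4)\sqrt\eta$.

Hence
$$\partial_{x_j}G^\circ[V]\ge c_2/100-C\vartheta-C(K+4)\sqrt\eta.$$
Choose $\vartheta$ small, then $K$ as Step 2 requires, and then $\eta$ small, so that the right side is at least $c_2/200$. By (9), the left side is at most $12\gamma$. This is a contradiction for small $\gamma$. ∎

#### Proof of (c)

Take $c_0=\min\{\gamma,1/(8c_w)\}$, and let $|A|\le c_0m$. Let $U$ be the set of coordinates with no owner in $A$. Since $w\le m/2$,
$$\frac{|U|}D=\prod_{l=0}^{w-1}\Big(1-\frac{|A|}{m-l}\Big)\ge\Big(1-\frac{2|A|}m\Big)^w\ge e^{-4|A|w/m}\ge e^{-R/2}.$$
Each owner set occurs $8N$ times, so $|U|\ge8N$ as well. The functions $(f_a)_{a\in A}$, and hence $\hat\theta$, are independent of $(b_i)_{i\in U}$.

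From $\hat\theta$, compute the last guess $x_R$. Let $\hat b$ be the sign vector of $\pi(x_R)$, with a fixed choice for ties and for $x_R\notin\mathcal U$. This computation does not use $b$. If $\|\nabla G(\hat\theta)\|\le c_0/\sqrt L$, Lemma 11 gives $\|\pi(x_R)-\xi_Rb\|\le\delta_1$. Then $\hat b$ and $b$ differ in at most
$$\delta_1^2/\xi_R^2=4^{1-R}D\le|U|/4$$
coordinates, where the last inequality uses $R\ge4$. The number of disagreements within $U$ is binomial with parameters $|U|$ and $1/2$. By Hoeffding's inequality, it is at most $|U|/4$ with probability at most $e^{-|U|/8}\le e^{-N}$. This proves (c) and completes the proof of Proposition 5. ∎
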